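\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}\def\E{\mathbb E}\def\Z{\mathbb Z}\def\eps{\epsilon}

\title{Private Quantiles as a Directed Polymer:\\ the Risk of JointExp and its KPZ Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
JointExp releases $m$ quantiles of $n$ points under $\eps$-differential privacy with a single call to the exponential mechanism. It is known to be consistent for fixed $m$, but the growth of its error with $m$ has remained unknown. We prove that for $\eps\le n^{-1/4}$ and every $m$, its risk over densities with a Lipschitz logarithm has the exact order
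$\min\{1,\ n^{-1/2}+\sqrt m/(n\eps)+(m/(n\eps))^2\}$.
The proof treats JointExp as a directed polymer whose random environment is made of the gaps between data points. This also gives the limit law of its rank errors for small $\eps$ and large $n$. They form a Brownian bridge when $m\ll\eps^{-2}$ and a continuum directed random polymer when $m\asymp\eps^{-2}$. When $\eps^{-2}\ll m\ll\eps^{-7/3}$, they form the geodesic of the directed landscape, with amplitude $4(m/\eps)^{2/3}$. A standard private estimator thus has Kardar--Parisi--Zhang (KPZ) fluctuations. For fixed $\eps$, we show that no high-probability guarantee can grow more slowly than $m^{3/5}$.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} is the usual standard for publishing statistics about individuals. Quantiles are among the statistics most often requested, and they are usually requested many at a time. A list of percentiles describes a whole distribution, and it supplies the bins of tree-based learners and synthetic data generators. What matters for a private method is therefore how its error grows with the number $m$ of quantiles.

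For one quantile, the reference method is the exponential mechanism \cite{MT,Smith}. Gillenwater, Joseph and Kulesza \cite{GJK} extended it to $m$ quantiles under the name \emph{JointExp}. Lalanne, Gastaud, Grislain, Garivier and Gribonval \cite{atoms} began its statistical study. They showed that it almost coincides with the inverse sensitivity mechanism \cite{AD} and that it is consistent on continuous distributions. They also found its weak point: each candidate is weighted by the lengths of the data gaps in which it falls, which ruins the estimator near an atom.

Other algorithms have since appeared. The recursive method of Kaplan, Schnapp and Stemmer \cite{KSS} has a rank error polylogarithmic in $m$, which Imola et al.\ \cite{Imola} reduced further. Its statistical error is $n^{-1/2}+1/(n\eps)$ up to logarithmic factors \cite{LGG}.

Much less is known about JointExp. The general utility bound of \cite{MT} gives a rank error of order $m/\eps$ times a logarithm. The bound of \cite{atoms} is informative only when $m\log m\lesssim n\eps$ and $m\lesssim\sqrt n$. We know of no lower bound specific to JointExp on continuous data, and of no limit law for growing $m$. In particular, the question that closes \cite{atoms} has stayed open: when is the experimental advantage of the recursive method a statistical one?

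\subsection{Contributions and organization of the paper}

Section~\ref{s:back} gives the background. Section~\ref{s:poly} shows that the gap lengths singled out in \cite{atoms} matter even for uniform data, where they turn JointExp into a directed polymer.

Section~\ref{s:risk} determines the risk of JointExp up to constants. The result covers every $m$ when $\eps\le n^{-1/4}$, and every $m$ outside one explicit window otherwise. In these ranges it answers the question of \cite{atoms}. It also reveals a bias of order $(m/(n\eps))^2$ on smooth densities.

Section~\ref{s:kpz} identifies the limit law of the rank errors. Their size changes from $\sqrt m/\eps$ to $(m/\eps)^{2/3}$ at $m\asymp\eps^{-2}$, and beyond this point the limit is the universal path of the KPZ class. For fixed $\eps$ we do not find the exponent, but we prove that it is at least $3/5$ for high-probability guarantees.

Several tools come from the polymer literature: chaos expansions at weak disorder \cite{AKQ1,CSZ}, replacement by a solvable model \cite{KQ}, a convexity argument of Carmona and Hu \cite{CH}, and the comparison of a strip with a sheared copy of itself \cite{LNP,BD}. The long-time limit of the continuum polymer is quoted from \cite{DZ,Wu}.

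\section{Background}\label{s:back}

Throughout, $0<\eps\le1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are positive, and absolute unless stated otherwise. We set
\[
M=m+1,\qquad K=\frac nM,\qquad a=\frac\eps4,\qquad \sigma^2=\frac2{a^2}=\frac{32}{\eps^2}.
\]

\subsection{JointExp}

Let $X_1,\dots,X_n\in[0,1]$ be the data and $0=p_0<p_1<\dots<p_M=1$ the quantile orders. Except in Theorem~\ref{t:fixed}, we take $p_j=j/M$. For an increasing vector $\mathbf q\in[0,1]^m$, define the ranks and the rank errors
\[
i_j=\#\{k:X_k\le q_j\},\qquad y_j=i_j-np_j,\qquad Y=\max_j|y_j|,
\]
with $i_0=0$ and $i_M=n$. JointExp draws $\mathbf q$ with density proportional to
\begin{equation}\label{e:je}
\exp\Big(-a\sum_{j=1}^M|y_j-y_{j-1}|\Big).
\end{equation}
It is $\eps$-differentially private: replacing one data point changes the probability of any event by a factor of at most $e^\eps$ \cite{GJK}.

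\subsection{The statistical model}

The data are i.i.d.\ with density $f$ and distribution function $F$. We assume that $f$ belongs to the class $\mathcal F$ of densities on $[0,1]$ whose logarithm is $1$-Lipschitz, so that $1/3\le f\le3$. The symbols $\P$ and $\E$ cover both the data and the mechanism. The risk of JointExp is
\[
\mathcal R(n,m,\eps)=\sup_{f\in\mathcal F}\E\|\mathbf q-F^{-1}(\mathbf p)\|_\infty .
\]

\subsection{The continuum directed random polymer}

Let $\xi$ be a space-time white noise and $g_t$ the $\mathcal N(0,t)$ density. For $s<t$, set
\begin{equation}\label{e:chaos}
\mathcal A(s,z;t,z')=1+\sum_{k\ge1}\int_{s<t_1<\dots<t_k<t}\int_{\mathbb R^k}\beta_k(\mathbf t,\mathbf x)\prod_{i=1}^k\xi(dt_i\,dx_i),
\end{equation}
where $\beta_k(\mathbf t,\cdot)$ is the density at times $\mathbf t$ of the Brownian bridge from $(s,z)$ to $(t,z')$. Then $g_{t-s}(z'-z)\mathcal A(s,z;t,z')$ is the propagator of the stochastic heat equation. The \emph{continuum directed random polymer} $\Gamma_T$ \cite{AKQ2} is a continuous path on $[0,T]$ that vanishes at both ends. Given $\xi$, its density at times $0=t_0<\dots<t_\ell=T$ is proportional to
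\[
\prod_{b=1}^\ell g_{t_b-t_{b-1}}(z_b-z_{b-1})\,\mathcal A(t_{b-1},z_{b-1};t_b,z_b),
\]
and the normalizing constant is $g_T(0)\mathcal A(0,0;T,0)$. We use three known facts.
\begin{itemize}
\item[(F1)] $\mathcal A$ is positive and jointly continuous, and the law of $\mathcal A(s,z;t,z')$ depends only on $t-s$ \cite{AKQ2}.
\item[(F2)] $\E\mathcal A^{-2}$ is bounded when $t-s$ stays in a compact subset of $(0,\infty)$ \cite{MF,CG}.
\item[(F3)] As $T\to\infty$, the path $p\mapsto2^{-1/3}T^{-2/3}\Gamma_T(pT)$ converges in law in $C[0,1]$ to the \emph{directed geodesic} $\Pi$, that is, the geodesic of the directed landscape \cite{DOV} from position $0$ at time $0$ to position $0$ at time $1$. Das and Zhu \cite{DZ} derived this from the convergence of the KPZ sheet, which Wu \cite{Wu} then proved.
\end{itemize}

\section{JointExp is a directed polymer}\label{s:poly}

The $n+1$ gaps of a uniform sample can be written $\tau_s/\sum_r\tau_r$, with $\tau_0,\dots,\tau_n$ independent standard exponential variables. For a nondecreasing path $\mathbf i=(i_1,\dots,i_m)$ in $\{0,\dots,n\}$, let $c_s$ be the number of its coordinates equal to $s$. For a set $\mathcal C$ of paths, put
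\begin{equation}\label{e:Z}
Z(\mathcal C)=\sum_{\mathbf i\in\mathcal C}\ \prod_{j=1}^Me^{-a|y_j-y_{j-1}|}\prod_{s=0}^n\frac{\tau_s^{c_s}}{c_s!},
\end{equation}
and write $Z$ for the sum over all paths. We call \emph{bridge} the law on paths proportional to the first product alone. The \emph{planted law} $\P^*$ has density $Z/\E Z$ with respect to $\P$.

\begin{proposition}\label{p:rep}
\begin{enumerate}
\item[(i)] For uniform data, $\P(\mathbf i\in\mathcal C\mid\tau)=Z(\mathcal C)/Z$.
\item[(ii)] For uniform data and under $\P^*$, the path $\mathbf i$ is a bridge and $q_j=V_{(i_j+j)}$. Here the $V_{(k)}$ are the order statistics of $n+m$ uniform variables independent of $\mathbf i$.
\item[(iii)] For $f\in\mathcal F$, let $v_j=F(q_j)$ and $D=\|\mathbf v-\mathbf p\|_\infty$. Given the data, $\mathbf v$ has the law of JointExp on the uniform sample $(F(X_k))_k$, reweighted by $e^\Theta$, where
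\[
\Theta=\sum_{j=1}^m\log\frac{f(F^{-1}(p_j))}{f(F^{-1}(v_j))},\qquad|\Theta|\le3mD .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The second product in \eqref{e:Z} is proportional to the volume of the outputs with ranks $\mathbf i$. This gives (i), which is the factorization used for sampling in \cite{GJK}. Since $\tau^ce^{-\tau}/c!$ is a probability density, $\mathbf i$ is a bridge under $\P^*$, and given $\mathbf i$ the $\tau_s$ are independent $\mathrm{Gamma}(c_s+1)$ variables. The $c_s$ outputs in gap $s$ cut it into $c_s+1$ independent exponential pieces, which proves (ii). Point (iii) is a change of variables, and $\log f\circ F^{-1}$ is $3$-Lipschitz.
\end{proof}

The rank errors thus form a random walk with Laplace steps, attracted by the large gaps of the sample. Two quantities govern its behavior:
\[
L=1+\frac{m^2}n+m\eps^2,\qquad B=\frac{m^3}{(n\eps)^2}.
\]
The first bounds the effect of the random gaps, and the second measures the effect of the density. Our main estimate concerns $L$.

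\begin{proposition}\label{p:free}
For every $C_0$ there are $\eps_0,c,C$ such that the following holds when $m\le C_0n\eps$ and $\eps\le\eps_0$. Let $0\le H\le cM\sigma$. Let $\varphi$ be the tent function with $\varphi_0=\varphi_M=0$ and $\varphi_{\lfloor M/2\rfloor}=H$, and let $\mathcal C_H=\{\max_j|y_j-\varphi_j|\le C\sigma\sqrt M\}$. Then
\[
\E\log\frac{Z(\mathcal C_H)}{\E Z}\ge-C\Big(L+\frac{H^2}{M\sigma^2}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{a:free}. With $H=0$ it gives $\mathrm{KL}(\P\|\P^*)\lesssim L$, whereas treating the quantiles one at a time would lose a constant for each of them.

\section{The risk of JointExp}\label{s:risk}

\begin{theorem}\label{t:risk}
For all $n,m,\eps$ and all $f\in\mathcal F$,
\begin{equation}\label{e:rank}
\E Y\lesssim\frac{\sqrt m}\eps+m+\frac{m^2}{n\eps^2}.
\end{equation}
Moreover, there is a constant $C_1$ such that, unless $C_1\sqrt n<m<C_1n\eps^2$,
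\begin{equation}\label{e:risk}
\mathcal R(n,m,\eps)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt m}{n\eps}+\Big(\frac m{n\eps}\Big)^2\Big\}.
\end{equation}
In particular, \eqref{e:risk} holds for every $m$ when $\eps\le n^{-1/4}$.
\end{theorem}

The proof is in Appendix~\ref{a:risk}. For $1/n\le\eps\le n^{-1/4}$ there are four regimes.
\begin{center}
\begin{tabular}{lll}
Number of quantiles & Risk & Main source of error\\\hline
$m\lesssim n\eps^2$ & $n^{-1/2}$ & sampling\\
$n\eps^2\lesssim m\lesssim(n\eps)^{2/3}$ & $\sqrt m/(n\eps)$ & accumulated Laplace steps\\
$(n\eps)^{2/3}\lesssim m\lesssim n\eps$ & $(m/(n\eps))^2$ & bias towards low density\\
$m\gtrsim n\eps$ & $1$ & the reference measure
\end{tabular}
\end{center}

The bias is a smooth counterpart of the failure on atoms found in \cite{atoms}. Moving the outputs by $H$ ranks towards a region of lower density increases the logarithm of the volume by about $mH/n$. It costs about $H^2\eps^2/m$ under the bridge. The two balance at $H\asymp m^2/(n\eps^2)$.

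\begin{remark}
Let $\eps\le n^{-1/4}$. JointExp has the non-private rate exactly when $m\lesssim n\eps^2$. Beyond this point it loses polynomial factors, while the recursive method loses only logarithms \cite{LGG}. For instance, with $\eps=n^{-1/3}$ and $m=\sqrt n$, the two risks are $n^{-1/3}$ and $n^{-1/2+o(1)}$.
\end{remark}

The utility of the non-smoothed inverse sensitivity mechanism is, almost everywhere, within $2M$ of that of JointExp \cite{atoms}. This is enough to transfer the result when $\eps$ is small.

\begin{corollary}\label{c:is}
If $\eps\le n^{-2/5}$ and $m<n$, the risk of the non-smoothed inverse sensitivity mechanism also satisfies \eqref{e:risk}.
\end{corollary}

\section{JointExp has KPZ fluctuations}\label{s:kpz}

If all gaps were equal, the rank errors would have size $\sqrt m/\eps$. The random gaps change this exponent.

\subsection{The limit law of the rank errors}

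Let $y(\cdot)\in C[0,1]$ be the linear interpolation of $y(p_j)=y_j$, and let $T=M\eps^2/32$.

\begin{theorem}\label{t:kpz}
Let $f\in\mathcal F$. Suppose that $\eps\to0$ and $m\to\infty$, with $m=o(\eps^{-7/3})$ and $m^2+m^{3/2}/\eps=o(n)$. The following limits hold in law in $C[0,1]$.
\begin{enumerate}
\item[(i)] If $T\to0$, then $\eps\,y/\sqrt{32m}$ converges to a standard Brownian bridge.
\item[(ii)] If $T\to T_\infty\in(0,\infty)$, then $\eps^2y/32$ converges to $p\mapsto\Gamma_{T_\infty}(pT_\infty)$.
\item[(iii)] If $T\to\infty$, then $y/\big(4(m/\eps)^{2/3}\big)$ converges to the directed geodesic $\Pi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:kpz}. In case (iii) the second moment of $Z/\E Z$ grows exponentially in $T$, so a single chaos expansion cannot cover a polynomial range of $m$. We instead replace the data by white noise one unit of time after another, and we control the \emph{relative} error of each replacement.

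\begin{remark}
The rank error is the criterion used in \cite{GJK,KSS,Imola}. In case (iii) it is $o(\sqrt n)$, hence smaller than the sampling error. This is why the exponent $2/3$ does not appear in \eqref{e:risk}.
\end{remark}

\subsection{A fixed privacy budget}

Growth faster than $\sqrt m$ does not require $\eps\to0$. To show it, we move each target rank by less than one unit.

\begin{theorem}\label{t:fixed}
There are absolute constants $c,m_0$ with the following property. Fix $\eps\le1$, $m\ge m_0$ and $f\in\mathcal F$. For $1\le j\le m$, let $p_j=j/M+U_j/n$, with $U_j$ independent and uniform on $[0,1]$. Then
\[
\liminf_{n\to\infty}\P\big(Y\ge cm^{3/5}\big)\ge cm^{-3/5}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:fixed}. Consequently, for large $m$, any bound on $Y$ that holds with probability $1-1/m$ for all $\mathbf p$ and all large $n$ must be at least $cm^{3/5}$.

\section{Conclusion}

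We determined the risk of JointExp for every number of quantiles when $\eps\le n^{-1/4}$, and we identified the limit law of its rank errors through the transition from Gaussian to KPZ behavior. Both the bias and the exponent $2/3$ come from the gap lengths.

Two questions remain open. In the window $C_1\sqrt n<m<C_1n\eps^2$, our bounds only place the risk between the orders $n^{-1/2}$ and $m/n$. For fixed $\eps$ we expect the exponent $2/3$, but we prove only \eqref{e:rank} and Theorem~\ref{t:fixed}. Settling this would mean finding the wandering exponent of a lattice polymer with no known integrable structure.

\appendix
\section{Omitted proofs}

\subsection{Three lemmas}

A \emph{tilt} of a law $\pi$ is a law proportional to $e^{\lambda k}\pi(k)$. Tilting the steps of a walk does not change its bridges.

\begin{lemma}\label{l:lc}
Let $\pi$ be a log-concave law on $\Z$ with mean $\mu$ and standard deviation $s\gtrsim1$.
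\begin{enumerate}
\item[(a)] $\max\pi^{*j}\lesssim1/(s\sqrt j)$. If $j\mu\in\Z$, then $\pi^{*j}(j\mu)\gtrsim1/(s\sqrt j)$.
\item[(b)] If $|u|\le cs$, some tilt $\pi'$ has mean $\mu+u$ and variance $\asymp s^2$. At $d=j(\mu+u)$ it satisfies $\pi^{*j}(d)\ge e^{-Cju^2/s^2}\pi'^{*j}(d)$.
\item[(c)] Let $(S_j)_{j\le N}$ be the walk conditioned on $S_N=N\mu\in\Z$. The law of any $\lfloor N/2\rfloor$ of its steps is at most $C$ times that of independent steps. For $0\le\lambda\le c/s$,
\[
\E e^{\lambda\max_j|S_j-j\mu|}\le Ce^{C\lambda^2Ns^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Convolution preserves log-concavity, and the first bound of (a) is in \cite{BMM}. By Jensen's inequality, $\log\pi^{*j}(j\mu)$ is at least minus the entropy of $\pi^{*j}$, and this entropy is at most $\frac12\log(js^2+1)+C$.

A log-concave law has exponential tails at scale $s$. Hence, for $|\lambda|\le c/s$, its log-Laplace transform has third derivative $O(s^3)$ and second derivative $\asymp s^2$. This gives (b).

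In (c), the density of the chosen steps is at most $\max\pi^{*\lceil N/2\rceil}/\pi^{*N}(N\mu)\le C$. Doob's inequality, applied to each half of the walk, gives the last bound.
\end{proof}

\begin{lemma}\label{l:step}
If $m\le C_0n\eps$, the law $\pi(k)\propto e^{-a|k-K|+\theta k}$ on $\{0,1,\dots\}$ with mean $K$ has standard deviation $\asymp\sigma$, with constants depending on $C_0$. Moreover $\pi(0)\le1/K$.
\end{lemma}

\begin{proof}
Here $K\gtrsim1/a$. For $\theta=-Ca$ the mean is at most $1/((C-1)a)\le K$. For $\theta=a/2$ it exceeds $K$: this holds for the law on $\Z$ by summing two geometric series, and removing the negative integers increases the mean. So $-Ca\le\theta\le a/2$.

Thus $\log\pi$ is $O(a)$-Lipschitz, which bounds the standard deviation from below. Also $\E|k-K|=2\E(k-K)_+\lesssim1/a$, which bounds it from above by log-concavity. Finally, log-concavity gives $\pi([k,\infty))\le(1-\pi(0))^k$, so $K\le1/\pi(0)$.
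\end{proof}

The next lemma adapts an argument of \cite{CH}.

\begin{lemma}\label{l:ch}
Let $S$ be a random subset of a finite set and $S'$ an independent copy, with $\E3^{|S\cap S'|}\le A$. Let $W=\E_S\prod_{s\in S}\tau_s$, with independent standard exponential $\tau_s$. Then $\E\log W\ge-C(A)$.
\end{lemma}

\begin{proof}
View $W$ as a function of $\omega=(\log\tau_s)_s$, and let $k=|S\cap S'|$. We have $\E W=1$, $\E W^2=\E2^k\le A$ and $\E|\nabla W|^2=\E k2^k\le A$. By the Paley--Zygmund and Markov inequalities, the set $\Omega=\{W\ge1/2,\ |\nabla W|^2\le8A^2\}$ has probability at least $1/(8A)$. Since $\log W$ is convex,
\[
\log W(\omega)\ge-\log2-6A\operatorname{dist}(\omega,\Omega).
\]
The coordinates of $\omega$ are i.i.d.\ and log-concave, so $\omega$ satisfies a dimension-free Poincar\'e inequality \cite{Bob}. Hence $\P(\Omega)(\E\operatorname{dist})^2\le\operatorname{Var}(\operatorname{dist})\le C$.
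\end{proof}

\subsection{Proof of Proposition~\ref{p:free}}\label{a:free}

Replace the first product in \eqref{e:Z} by $\prod_j\pi(i_j-i_{j-1})$, with $\pi$ from Lemma~\ref{l:step}. This multiplies all terms by the same constant, and now $\E Z=\pi^{*M}(n)\lesssim1/(\sigma\sqrt M)$.

\paragraph{Blocks.} Let $b=\min\{\lfloor M/2\rfloor,\lfloor c_1K\rfloor,\lfloor c_1\sigma^2\rfloor\}$, with $c_1$ small. Since $K\gtrsim\sigma$, we have $b\ge1$ when $\eps_0$ is small. Cut $[0,M]$ into $\ell\lesssim L$ blocks with lengths in $[b,2b]$, one cut being at $\lfloor M/2\rfloor$. At each interior cut $j$, require $i_j$ to lie in the \emph{window} of integers within $c\sigma\sqrt b$ of $jK+\varphi_j$.

Fix a point in each window. A block of length $N$ then has displacement $N(K+u)$, where $|u|\le2c\sigma/\sqrt b+3H/M$. For small $c$ we have $K+u\ge K/2$. The law $\pi$ conditioned to be positive is log-concave, with mean $K+O(1)$ and variance $\asymp\sigma^2$. Let $\pi'$ be its tilt with mean $K+u$. By Lemma~\ref{l:lc}(a,b), the strictly increasing paths across the block have total $\pi$-weight at least
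\begin{equation}\label{e:block}
\Big(1-\frac1K\Big)^N\frac c{\sigma\sqrt N}\,e^{-CN(|u|+1)^2/\sigma^2}\ \gtrsim\ \frac1{\sigma\sqrt b}\,e^{-CNH^2/(M\sigma)^2}.
\end{equation}
After normalization they form a $\pi'$-bridge. By Lemma~\ref{l:lc}(c), it stays within $C\sigma\sqrt N$ of its chord with probability at least $1/2$. Condition on this event, and let $S$ be the set of its $N-1$ interior positions.

\paragraph{Overlaps.} Let $G=\sum_{j=1}^N\pi'^{*j}$. Take sites $s_1<\dots<s_k$ that cut the displacement into lengths $d_0,\dots,d_k$. A path through these sites spends at least $N/(k+1)$ steps on one of the pieces. Bounding that piece and the normalization by Lemma~\ref{l:lc}(a), we get
\[
\P(s_1,\dots,s_k\in S)\le C\sqrt{k+1}\,\sum_{r=0}^k\prod_{l\ne r}G(d_l).
\]
Any $k$ of the lengths determine the sites. Therefore
\begin{equation}\label{e:over}
\E3^{|S\cap S'|}=\sum_{k\ge0}2^k\sum_{s_1<\dots<s_k}\P(s_1,\dots,s_k\in S)^2\le C\sum_{k\ge0}(k+1)^3\big(2\|G\|_2^2\big)^k .
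\end{equation}
Let $\nu_j$ be the law of the difference of two independent $\pi'^{*j}$ variables, and let $R=\sum_{l\ge0}\pi'^{*l}$. Then $\|G\|_2^2\le2\sum_{j=1}^N\sum_{d\ge0}\nu_j(d)R(d)$. A step exceeds $K/4$ with probability at least $c$, so $R$ gives mass $O(1)$ to every interval of length $\lceil K\rceil$. The law $\nu_j$ is symmetric and log-concave, hence nonincreasing on $d\ge0$. It follows that
\[
\|G\|_2^2\lesssim\sum_{j=1}^N\Big(\nu_j(0)+\frac1K\Big)\lesssim\frac{\sqrt N}\sigma+\frac NK\lesssim\sqrt{c_1}.
\]
For small $c_1$ the sum \eqref{e:over} is bounded. Lemma~\ref{l:ch} then gives $\E\log W\ge-C$ for $W=\E_S\prod_{s\in S}\tau_s$.

\paragraph{Conclusion.} All the paths just described lie in $\mathcal C_H$ and have no ties. So $Z(\mathcal C_H)$ is at least a sum, over the points of the windows, of a product. This product contains one $\tau$ for each interior cut and, for each block, $W/2$ times \eqref{e:block}. Apply Jensen's inequality to the uniform law on the $\ell-1$ windows, each of size $\gtrsim\sigma\sqrt b$:
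\[
\E\log Z(\mathcal C_H)\ge(\ell-1)\log(\sigma\sqrt b)-\ell\log(\sigma\sqrt b)-C\ell-\frac{CH^2}{M\sigma^2}.
\]
Since $b\le M$ and $\ell\lesssim L$, this is the claim.\qed

\subsection{Proof of Theorem~\ref{t:risk} and Corollary~\ref{c:is}}\label{a:risk}

Write $\langle\cdot\rangle_f$ for the expectation over $\mathbf v$ given the data, and $\langle\cdot\rangle$ for the same expectation without the weight $e^\Theta$. Let $\kappa$ be the Kolmogorov distance between $F$ and the empirical distribution function, so that $\E\kappa\lesssim n^{-1/2}$. We have
\begin{equation}\label{e:ks}
\|\mathbf q-F^{-1}(\mathbf p)\|_\infty\asymp D,\qquad|v_j-p_j-y_j/n|\le\kappa .
\end{equation}
Let $f_1(x)=1/((1+x)\log2)$. It belongs to $\mathcal F$, its quantile function is $2^p-1$, and it gives $\Theta=\log2\cdot\sum_j(v_j-p_j)$. Let $j_*=\lfloor M/2\rfloor$, so that $p_{j_*}\in[1/3,1/2]$.

\paragraph{Step 1: very many quantiles.} The weight \eqref{e:je} lies in $[e^{-n\eps/2},1]$. So the density of $q_{j_*}$ is at most $e^{n\eps/2}$ times the $\mathrm{Beta}(j_*,M-j_*)$ density. Under $f_1$, the target $2^{p_{j_*}}-1$ is at distance at least $0.07$ from $p_{j_*}$. Within $0.03$ of the target, the Beta density is at most $Ce^{-cm}$. Hence $\mathcal R\gtrsim1$ when $m\ge C_0n\eps$, for a large absolute $C_0$. We fix this $C_0$ and the corresponding $\eps_0$.

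\paragraph{Step 2: upper bounds.} We may assume $m\le c_0n\eps$ with $c_0$ small, since otherwise both upper bounds are trivial. Then
\begin{equation}\label{e:kl}
\E\log(\E Z/Z)\lesssim L .
\end{equation}
For $\eps\le\eps_0$ this is Proposition~\ref{p:free}. For $\eps>\eps_0$ we have $L\gtrsim m$ and $\E Z\le C^M$, and the single path $i_j=\lfloor jK\rfloor$ gives $\E\log Z\ge-Cm$.

Let $\lambda>0$ and $\psi=\lambda Y+3mD$. Jensen's inequality and $|\Theta|\le3mD$ give
\[
\lambda\langle Y\rangle_f\le\log\langle e^{\lambda Y+\Theta}\rangle-\log\langle e^\Theta\rangle\le2\log\langle e^\psi\rangle .
\]
By Jensen's inequality again and \eqref{e:kl}, $\E\log\langle e^\psi\rangle\le\log\E^*e^\psi+CL$.

Since $(i_j+j)/(n+M)=p_j+y_j/(n+M)$, Proposition~\ref{p:rep}(ii) gives $D\le Y/n+\kappa^*$ under $\P^*$. Here $\kappa^*=\max_k|V_{(k)}-k/(n+M)|$ is independent of $Y$, and the Dvoretzky--Kiefer--Wolfowitz inequality gives $\log\E^*e^{3m\kappa^*}\lesssim1+m^2/n$. Lemmas~\ref{l:lc}(c) and~\ref{l:step} bound $\E^*e^{(\lambda+3m/n)Y}$. Altogether,
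\[
\lambda\,\E Y\lesssim L+B+\lambda^2M\sigma^2\qquad\text{for }\lambda\le c/\sigma .
\]
As $L+B\lesssim M$, we can take $\lambda=c\sigma^{-1}\sqrt{(L+B)/M}$. This yields
\[
\E Y\lesssim\sigma\sqrt{M(L+B)}\asymp\frac{\sqrt m}\eps+\frac{m^{3/2}}{\eps\sqrt n}+m+\frac{m^2}{n\eps^2}.
\]
The second term is the geometric mean of the last two, so \eqref{e:rank} follows. By \eqref{e:ks}, the upper bound in \eqref{e:risk} holds with an extra term $m/n$. That term is absorbed when $m\le C_1\sqrt n$ or $m\ge n\eps^2$.

\paragraph{Step 3: lower bound for $C_1n\eps^2\le m\le C_0n\eps$.} Take $C_1\ge C_0/\eps_0$, which forces $\eps\le\eps_0$. In this range $L\le1+2B/C_1$, and the right side of \eqref{e:risk} is $\lesssim(\sqrt B+B)/m$.

First take $f=f_1$. On $\mathcal C_H$, \eqref{e:ks} gives $\Theta\ge cHM/n-C\sqrt B-m\kappa$. Relative entropy is nonnegative, so
\[
\langle\Theta\rangle_f\ge\log\langle e^\Theta\rangle\ge\log\frac{Z(\mathcal C_H)}Z+\inf_{\mathcal C_H}\Theta .
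\]
Take expectations, and use $\E\log Z\le\log\E Z$, Proposition~\ref{p:free} and $m/\sqrt n\le L$:
\[
m\,\E D\ge\frac{cHM}n-C\Big(\frac{H^2}{M\sigma^2}+\sqrt B+L\Big).
\]
Choose $H=c_2M^2\sigma^2/n$ with $c_2$ small, which is allowed because $\sigma\lesssim K$. We get $m\,\E D\ge cB-CL$. For large $C_1$, this gives $\E D\gtrsim B/m$ as soon as $B$ exceeds a constant $C_2$.

If $B\le C_2$, take uniform data. Then $\mathrm{KL}(\P\|\P^*)\lesssim L\lesssim1$ by Proposition~\ref{p:free}. Under $\P^*$, each value of $i_{j_*}$ has probability $\lesssim1/(\sigma\sqrt M)$, and an interval of length $2x$ contains on average at most $2x(n+m)$ of the $V_{(k)}$. So the event $\mathcal E=\{D\le\delta\sigma\sqrt M/n\}$ satisfies $\P^*(\mathcal E)\lesssim\delta$. The inequality
\[
\P(\mathcal E)\le\frac{\mathrm{KL}(\P\|\P^*)+\log2}{\log(1/\P^*(\mathcal E))}
\]
makes $\P(\mathcal E)$ as small as we wish for a small constant $\delta$. Hence $\E D\gtrsim\sqrt m/(n\eps)=\sqrt B/m$.

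\paragraph{Step 4: the remaining case.} If $m\le C_1\sqrt n$ and $m<C_1n\eps^2$, the right side of \eqref{e:risk} is $\asymp n^{-1/2}$. This lower bound holds for every estimator, by Le Cam's two-point method with the densities proportional to $e^{\pm x/\sqrt n}$. The theorem is proved.

\paragraph{The corollary.} The conditional densities of the two mechanisms are within a factor $e^{Cm\eps}$ of each other. When $\eps\le n^{-2/5}$ we have $m\eps\le B^{1/3}$. Step 2 and the first half of Step 3 therefore acquire an additive term $CB^{1/3}$, which is absorbed. In the second half of Step 3 the factor is bounded. Step 1 is unchanged, because the inverse sensitivity is a Hamming distance and is at most $n$. Step 4 applies to every estimator.\qed

\subsection{Proof of Theorem~\ref{t:kpz}}\label{a:kpz}

Put $h=\sigma^{-2}$, so that $T=Mh$. The hypotheses give
\[
L\asymp1+T=o(h^{-1/6}),\qquad B\to0,\qquad\sigma\sqrt{ML}=o(K).
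\]
For a probability $\nu$ and positive functions $W,W'$, we will use the elementary bound
\begin{equation}\label{e:tv}
\mathrm{TV}\Big(\frac{W\nu}{\nu(W)},\frac{W'\nu}{\nu(W')}\Big)\le\frac{\nu(|W-W'|)}{\nu(W')}.
\end{equation}

\paragraph{Step 1: independent rows.} The \emph{planar polymer} is the law on paths with $y_j\in\Z-np_j$ and $y_0=y_M=0$ that is proportional to
\begin{equation}\label{e:planar}
\prod_{j=1}^Me^{-a|y_j-y_{j-1}|}\prod_{j=1}^m\tau_j(y_j),
\end{equation}
where all the $\tau_j(y)$ are independent standard exponential variables. Let $Z'$ be its total weight. From now on, ``bridge'' refers to \eqref{e:planar} with all $\tau_j(y)=1$. Its steps have law $\pi_0(y)\propto e^{-a|y|}$ on $\Z-K$. Lemma~\ref{l:lc} applies to it after a shift and a tilt that centers $\pi_0$.

Choose $w$ with $\sigma\sqrt{ML}\ll w\ll K$. By \eqref{e:rank}, JointExp stays in the strip $\{Y\le w\}$ with probability tending to one, both under $f$ and under the uniform density. The oscillation of $\Theta$ on the strip is at most three times the total length of the gaps involved, which has mean $O(mw/n)=o(1)$. So we may assume that the data are uniform.

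Inside the strip, different indices $j$ use different gaps, so \eqref{e:Z} and \eqref{e:planar} can be coupled to agree there. By Lemma~\ref{l:lc}(c) with $\lambda=c\sigma^{-1}\sqrt{L/M}$, the bridge leaves the strip with probability $e^{-\omega(L)}$, where $\omega(L)/L\to\infty$. In particular $\E Z'\sim\E Z$. Since $Z'\ge Z(\mathcal C_0)$, Proposition~\ref{p:free} gives $Z'/\E Z'\ge e^{-O_\P(L)}$. Markov's inequality now yields a transfer principle:
\begin{quote}
(T) An event of bridge probability $e^{-\omega(L)}$ has polymer probability $o(1)$.
\end{quote}
Applied to the strip, (T) shows that JointExp and the planar polymer are at total variation distance $o(1)$. It remains to study the latter.

\paragraph{Step 2: a local limit theorem.} Summing two geometric series gives, for complex $|\lambda|\le a/2$,
\[
\sum_{y\in\Z-K}e^{-a|y|+\lambda y}=\frac2a\Big(\frac1{1-\lambda^2/a^2}+O(a^2)\Big).
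\]
Let $\Lambda$ be the log-Laplace transform of $\pi_0$. By Cauchy's estimates, for real $|u|\lesssim h^{-1/8}$,
\begin{equation}\label{e:cum}
\Lambda(uh)=\tfrac12u^2h+O(h^{11/8}),\quad\Lambda'(uh)=u+O(h^{1/2}),\quad\Lambda''(uh)=\sigma^2\big(1+O(h^{3/4})\big).
\end{equation}
Let $\pi_u$ be the tilt of $\pi_0$ with parameter $uh$. Its third absolute moment is $O(\sigma^3)$. It is a mixture of two geometric laws, up to shift and reflection, so its characteristic function has modulus at most $(1+c\sigma^2\zeta^2)^{-1/2}$ for $|\zeta|\le\pi$. By Fourier inversion, $\pi_u^{*j}$ is uniformly within $C/(\sigma j)$ of the Gaussian density with the same mean and variance. Together with \eqref{e:cum}, this gives
\begin{equation}\label{e:llt}
h^{-1}\pi_u^{*j}(y)\lesssim s^{-1/2},\qquad\big|h^{-1}\pi_u^{*j}(y)-g_s(x-us)\big|\lesssim s^{-1/2}(h/s)^{1/3}
\end{equation}
whenever $y\in\Z-jK$, $0<s\lesssim1$, $|s-jh|\le h$ and $|x-hy|\le2h$. These bounds also hold for $j=0$ if $\pi_u^{*0}$ is replaced by $0$.

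\paragraph{Step 3: one block.} Identify site $y$ of row $j$ with the square $((j-1)h,jh]\times[hy,hy+h)$. Consider a block of $N$ steps, whose duration $\Delta=Nh$ lies in a fixed compact subset of $(0,\infty)$. Constants may now depend on this subset.

For real $z,z'$, consider the paths from the site containing $z$ in the first row to the site containing $z'$ in the last. Sum their $\pi_0$-probabilities times the weights of the \emph{interior} rows, and divide by $h\,g_\Delta(z'-z)$. Call the result $A(z,z')$. Let $\mathcal A(z,z')$ be the quantity \eqref{e:chaos} for the same time interval.

\begin{lemma}\label{l:block}
The weights and $\xi$ can be coupled, independently across rows, so that $\|A(z,z')-\mathcal A(z,z')\|_2\lesssim h^{1/6}$ whenever $|z-z'|\le h^{-1/8}$.
\end{lemma}

\begin{proof}
Take $u=(z'-z)/\Delta$. By \eqref{e:cum} and \eqref{e:llt}, $\E A=1+O(h^{1/3})$. Writing each weight as $1+(\tau-1)$ gives
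\[
\frac A{\E A}=1+\sum_{k\ge1}I_k^\tau(\alpha_k),\qquad I_k^\tau(\alpha_k)=\sum_{\text{sites}}\alpha_k\prod_{i=1}^kh(\tau_i-1).
\]
The sum is over $k$ sites in increasing interior rows, and $h^k\alpha_k$ is the probability that the bridge of the block visits them. Extend $\alpha_k$ as a step function on the squares, equal to zero elsewhere.

Fix times that cut the block into durations $s_0,\dots,s_k$. Then $\alpha_k$ is a product of $k+1$ kernels $h^{-1}\pi_u^{*j}$, divided by the kernel of the whole block. The function $\beta_k$ has the same form with the kernels $g_s(\cdot-us)$, and its denominator is $g_\Delta(0)$. By \eqref{e:llt} and telescoping,
\[
\sup_{\mathbf x}\alpha_k\le C^k\prod_is_i^{-1/2},\qquad\sup_{\mathbf x}|\alpha_k-\beta_k|\le C^k\Big(\prod_is_i^{-1/2}\Big)\sum_i(h/s_i)^{1/3}.
\]
Both functions have integral at most one in $\mathbf x$. Dirichlet's integral over the times therefore gives
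\begin{equation}\label{e:norms}
\|\alpha_k\|_2^2\le\frac{C^k}{\sqrt{k!}},\qquad\|\alpha_k-\beta_k\|_2^2\le\frac{C^kh^{1/3}}{\sqrt{k!}}.
\end{equation}

We now build the coupling. Group each row into cells of $r=\lceil h^{-1/3}\rceil$ consecutive sites. In each cell, couple the $\mathrm{Gamma}(r)$ sum of the weights with $\xi(\text{cell})$ through their quantiles. Split this sum among the sites with an independent uniform point of the simplex. By \cite{Rio}, the standardized sum is at quadratic Wasserstein distance $O(r^{-1/2})$ from a Gaussian. So its correlation with $\xi(\text{cell})$ is $\varrho=1-O(1/r)$.

Let $I_k^\xi$ be the multiple integral in \eqref{e:chaos}, and let $Q$ be the orthogonal projection that averages each variable over its cell. Rows are independent and the sites of a cell are exchangeable, so
\[
\E\,I_k^\tau(\alpha_k)I_k^\xi(\alpha_k)=\varrho^k\|Q\alpha_k\|_2^2 .
\]
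Moving one variable inside its cell changes $\alpha_k$ by a factor of at most $e^{2ar}$. Since $Q$ is a product of $k$ commuting projections, $\|\alpha_k-Q\alpha_k\|_2^2\lesssim k(ar)^2\|\alpha_k\|_2^2$. Hence
\[
\|I_k^\tau(\alpha_k)-I_k^\xi(\alpha_k)\|_2^2\le2\|\alpha_k-Q\alpha_k\|_2^2+2k(1-\varrho)\|\alpha_k\|_2^2\lesssim kh^{1/3}\|\alpha_k\|_2^2 .
\]
As $I_k^\xi$ is an isometry, the lemma follows from \eqref{e:norms} by summing over $k$.
\end{proof}

\paragraph{Step 4: case (i).} Treat the whole path as one block, with $u=0$. The denominator of $\alpha_k$ is now $\asymp T^{-1/2}$, and the same integral gives $\|\alpha_k\|_2^2\le(C\sqrt T)^k$. So $Z'/\E Z'\to1$ in $L^2$, and the planar polymer is at total variation distance $o(1)$ from the bridge. The rescaled bridge converges to a Brownian bridge. Indeed, its marginals converge by \eqref{e:llt}, and it is tight by Lemma~\ref{l:lc}(c) and Donsker's theorem.

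\paragraph{Step 5: replacing the blocks.} Now let $T$ be bounded away from zero. Cut the path into $\ell\lesssim L$ blocks as in Step 3.

We first set the weights of the cut rows to $1$, one row at a time. Restoring row $j$ reweights the law of the other rows by $\sum_y\gamma(y)\tau_j(y)$. Here $\gamma$ is the probability proportional to $e^{-a|y-y_{j-1}|-a|y_{j+1}-y|}$. As $\max\gamma\lesssim a$, this factor has mean $1$ and variance $O(a)$. By \eqref{e:tv}, the total cost for the law of the uncut rows is $O(\ell\sqrt a)=o(1)$. The total weight changes by a factor $1+o_\P(1)$, so (T) also holds for the modified polymer. By (T), with probability tending to one, no step of $hy$ exceeds $h^{1/4}$ in either polymer. It is therefore enough to study the modified one.

Principle (T) also holds for $\Gamma_T$, relative to the Brownian bridge. Indeed, Jensen's inequality across the blocks and (F2) give $\E\log\mathcal A(0,0;T,0)\ge-C\ell$, and the law of $\Gamma_T$ weighted by $\mathcal A(0,0;T,0)$ is that of the Brownian bridge.

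For the Brownian bridge, and for the discrete bridge scaled by $h$, the probability of an oscillation larger than $x\le h^{-1/8}$ inside some block is at most $C\ell e^{-cx^2}$. In the discrete case this follows from Lemma~\ref{l:lc}(c). Since $L=o(h^{-1/4})$, both polymers may be conditioned on the event
\[
\mathcal G=\{|z_b-z_{b-1}|\le h^{-1/8}\text{ for all }b\},
\]
where $z_b$ is the position at the $b$-th cut. For the discrete polymer, $z_b$ is spread uniformly over its site.

For $0\le k\le\ell$, let $\mu_k$ be the probability on $\mathcal G$ with density proportional to
\[
\prod_{b=1}^\ell g_{\Delta_b}(z_b-z_{b-1})\prod_{b\le k}\mathcal A_b(z_{b-1},z_b)\prod_{b>k}A_b(z_{b-1},z_b).
\]
Thus $\mu_0$ is the discrete polymer and $\mu_\ell$ is the continuum one. Let $\nu$ be the probability obtained from $\mu_k$ by omitting the factor $\mathcal A_k$. It is independent of $(A_k,\mathcal A_k)$. Apply \eqref{e:tv}, the Cauchy--Schwarz and Jensen inequalities, Lemma~\ref{l:block} and (F2):
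\[
\E\,\mathrm{TV}(\mu_{k-1},\mu_k)\le\big(\E\,\nu(|A_k-\mathcal A_k|^2)\big)^{1/2}\big(\E\,\nu(\mathcal A_k^{-2})\big)^{1/2}\lesssim h^{1/6}.
\]
Since $\ell h^{1/6}\to0$, the paths $hy$ and $\Gamma_T$ can be coupled to agree within $h$ at all cuts, with probability tending to one.

\paragraph{Step 6: cases (ii) and (iii).} In case (ii), place the cuts at any prescribed fractions of the path, rounded to rows. Step 5, (F1) and Scheff\'e's lemma give the convergence of finite-dimensional laws. Since $L$ is bounded, (T) says that the polymer is contiguous to the bridge, so it is tight.

In case (iii), take durations in $[1/2,2]$. By (T), neither path oscillates by more than $T^{3/5}$ inside a block, with probability tending to one. Under the coupling, their uniform distance is then $o(T^{2/3})$. We conclude with (F3), because $2^{1/3}T^{2/3}/h=4(M/\eps)^{2/3}$.\qed

\subsection{Proof of Theorem~\ref{t:fixed}}\label{a:fixed}

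\paragraph{Reduction.} Fix $m$ and $\eps$, and let $n\to\infty$. On the strip $\{Y\le\sqrt n\}$, the weights \eqref{e:Z} and \eqref{e:planar} can be coupled to agree, and $\Theta$ oscillates by $o_\P(1)$. Outside the strip, the expected weight tends to zero and $\Theta$ is bounded. The weight of the strip is bounded below in probability by that of the single path with all $y_j\in[0,1)$. It is therefore enough to treat the planar polymer.

Its rows are independent. Because the offset $U_j$ is uniform, the law of each weighted lattice $\Z-np_j$ is invariant under all \emph{real} translations.

Let $w=\lfloor c_3M^{3/5}\rfloor$ with $c_3$ small, and set
\[
\mathcal S=[-w,w)^m,\qquad\delta=\P(\mathbf y\notin\mathcal S),\qquad\varphi_j=2w\min\Big\{1,\frac{3j}M,\frac{3(M-j)}M\Big\}.
\]
We show that $\delta\gtrsim1/w$, and we may assume $\delta\le1/8$. The strips $\mathcal S\pm\varphi$ share no site with $\mathcal S$ in the \emph{middle rows} $M/3\le j\le2M/3$.

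\paragraph{Shearing is cheap on average.} By translation invariance, $Z'(\mathcal S\pm\varphi)$ has the law of
\[
Z_\pm=\sum_{\mathbf y\in\mathcal S}e^{-a\sum_j|\nabla y_j\pm\nabla\varphi_j|}\prod_j\tau_j(y_j),\qquad\nabla y_j=y_j-y_{j-1}.
\]
We have $|s+t|+|s-t|=2|s|+2(|t|-|s|)_+$. The distance $d_j$ from $\nabla y_j$ to $\Z$ depends only on the offsets, and it is uniform on $[0,1/2]$. The Cauchy--Schwarz inequality gives
\[
Z_+Z_-\ge Z'(\mathcal S)^2\exp\Big(-2a\sum_j(|\nabla\varphi_j|-d_j)_+\Big).
\]
Moreover $\E(|\nabla\varphi_j|-d_j)_+\le|\nabla\varphi_j|^2\le36w^2/M^2$. So, for one of the two signs, the variable
\[
\Xi=\log Z'(\mathcal S)-\log Z'(\mathcal S\pm\varphi)
\]
satisfies $\E\Xi\le9w^2/M$.

\paragraph{Confinement makes $\Xi$ large.} By Markov's inequality, $\mathcal S$ carries at least half of the weight with probability at least $1-2\delta$. Hence $\P(\Xi<0)\le2\delta$.

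Multiply the weights of the sites of $[-w,w)$ in the middle rows by $\exp(-c/\sqrt{Mw})$. There are $O(Mw)$ such sites, so for small $c$ Pinsker's inequality bounds the change of law by $1/4$ in total variation. The operation lowers $\Xi$ by a deterministic amount $\gamma\asymp\sqrt{M/w}$. Thus $\P(\Xi<\gamma)\le2\delta+1/4\le1/2$, and $\E\Xi_+\ge\gamma/2$. For small $c_3$ we have $\E\Xi\le\gamma/4$, and therefore $\E\Xi_-\ge\gamma/4$.

\paragraph{A variance bound.} Each strip has exactly $2w$ sites in each row; number their weights from left to right. Resampling the offset of a row moves each site by less than one, so it changes the logarithm of the weight of the strip by at most $2a$.

As a function of the weights of one row, this logarithm is a constant plus $\log\sum_k\lambda_k\tau_k$, where $\lambda$ is a probability vector. The latter lies between $\sum_k\lambda_k\log\tau_k$ and $\sum_k\lambda_k\tau_k$, so it has bounded second moment. The Efron--Stein inequality, applied to each strip, gives $\operatorname{Var}\Xi\lesssim M$.

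Since $\Xi$ has a nonnegative median, $\E\Xi_-^2\le2\operatorname{Var}\Xi$. Consequently
\[
\frac\gamma4\le\E\Xi_-\le\big(\P(\Xi<0)\,\E\Xi_-^2\big)^{1/2}\lesssim\sqrt{\delta M},
\]
and $\delta\gtrsim\gamma^2/M\asymp1/w$.\qed

\end{document}
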